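# How small can the groups be in private multicalibration?

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-processor that protects its training set can calibrate a classifier only on groups that are large enough. For a collection $C$ of groups, calibration error $\alpha$ and privacy loss $\epsilon$, Fishman, Mugunthan and Tanzer give the sufficient size $O(\log|C|/(\alpha^2\epsilon))$. We show that, for a fixed number of score buckets and calibration measured on the dataset, the optimal size is
$$\frac{\min\{\sqrt{|C|},\,1/\alpha\}}{\alpha\epsilon}$$
up to factors polylogarithmic in $|C|$ and the dataset size $n$. This holds for $\epsilon\le1$, small $\alpha$, and $n$ at least the displayed size. The new upper bound is a purely private, computationally inefficient algorithm whose total bias on every group and bucket is $\tilde O(\sqrt{|C|}/\epsilon)$. The lower bound holds even for approximate privacy of the labels alone. We also show that, on a worst-case collection, pure privacy with bias below a small constant times $|C|/\epsilon$ forces predictors whose length grows linearly with $n$.

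## 1 Introduction

*Multicalibration* [14] asks that a classifier's scores be unbiased on each group in a collection, at each level of the score. *Differential privacy* limits how much the classifier may depend on any one record. The two goals conflict on small groups, which are often the ones that most need protection. The basic figure of merit for a private post-processor is therefore the smallest size at which it can promise calibration.

Fishman, Mugunthan and Tanzer [10] study this question. They insist that an individual's features be protected along with the label. With $d=|C|$ groups, they state a minimum size of $m=O(\log d/(\alpha^2\epsilon))$, so that error falls like $1/\sqrt m$. A single private average has error of order $1/m$. That faster rate can be recovered by estimating every intersection of groups separately, but there may be $2^d$ intersections. How far can the bound of [10] be improved?

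We answer this up to logarithmic factors when the number $B$ of score buckets is fixed. As in [10], calibration is measured on the dataset. Throughout, $\epsilon\le1$.

- **The rate $1/m$ costs only $\sqrt d$.** We give an $\epsilon$-differentially private algorithm whose deterministic output has total bias $\tilde O(B^{3/2}\sqrt d/\epsilon)$ on every group and bucket (Theorem 1). For comparison, merely *counting* $d$ groups under pure privacy can require error $\Omega(d/\epsilon)$ [13]. The algorithm is not computationally efficient.
- **This is optimal for fixed $B$.** For $\alpha\le1/60$ and large enough $n$, some collection requires $m=\Omega(\min\{\sqrt d,1/\alpha\}/(B\alpha\epsilon))$, even if only labels are protected and $\delta\le\epsilon/30$ is allowed (Theorem 2). Up to logarithms, the bound of [10] can be improved exactly when $d\ll1/\alpha^2$.
- **The improvement forces long predictors.** On some collection, every purely private algorithm with bias $E$, where $1\le E\le c\,d/(B\epsilon)$ for a small constant $c$, must output $\Omega(n/(BE))-O(1)$ bits (Theorem 3). For one bucket, $O(d\log(nd))$ bits suffice without privacy.

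Section 2 gives definitions and earlier work. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Background and Related Work

A dataset $D$ consists of $n\ge2$ records $(x_i,y_i)\in X\times[0,1]$. The size $n$, the collection $C$ of $d$ subsets of $X$, and the initial predictor $p_0:X\to[0,1]$ are public.

### 2.1 Privacy

**Definition 1.** *Differential Privacy.* An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$, whenever $D'$ results from replacing one record of $D$. It is $\epsilon$-DP, or *purely* private, if $\delta=0$. It is *label-DP* if the inequality is required only when a label is replaced.

We use three standard facts [6, 16].

- Pure privacy losses add under adaptive composition.
- If $s$ records are replaced, an $(\epsilon,\delta)$ guarantee becomes $(s\epsilon,\,se^{s\epsilon}\delta)$.
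- Suppose a score $S$ has *sensitivity* $\Delta$, meaning that replacing a record changes it by at most $\Delta$. The *exponential mechanism* samples $o$ with probability proportional to $e^{\epsilon S(o)/(2\Delta)}$ and is $\epsilon$-DP. Among $N$ candidates, it is within $(2\Delta/\epsilon)\ln(N/\beta)$ of the best score with probability at least $1-\beta$.

### 2.2 Fairness

Split $[0,1]$ into buckets $I_b=[\frac{b-1}B,\frac bB)$ for $b=1,\dots,B$, with the last one closed.

**Definition 2.** *Multicalibration.* The *cells* of a predictor $p:X\to[0,1]$ are the sets $\{i: x_i\in c,\ p(x_i)\in I_b\}$ for $c\in C$ and $b\le B$. The *bias* of a cell $U$ is $\sum_{i\in U}(y_i-p(x_i))$, and $\mathrm{err}(p)$ is the largest absolute bias of a cell. We call $p$ *$(\alpha,m)$-multicalibrated* if every cell $U$ with $|U|\ge m$ has absolute bias at most $\alpha|U|$.

This is the condition tested by the oracle of [10]. If $\mathrm{err}(p)\le E$, then $p$ is $(\alpha,E/\alpha)$-multicalibrated for every $\alpha$. Sampling error relative to a population is a separate matter, studied in [4].

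### 2.3 Privacy $\cap$ Fairness

Hébert-Johnson et al. [14] use privacy to prevent overfitting, and [10] makes it a goal in its own right. Zhang et al. [19] apply the sparse vector technique to multi-group learning. For $B\ge2$ we know of no earlier bound of the form $\tilde O(\mathrm{poly}(d)/(\alpha\epsilon))$.

For $B=1$, the biases form the gradient of a convex generalized linear model. The Euclidean gradient bounds of Arora et al. [1] then correspond to bias $\tilde O(d/\epsilon)$, under approximate privacy. Fitzsimons [11] and Zou [20] recently obtained the square-root rate for general pure-DP query release, where the error in counts grows like $\sqrt n$. Hardt and Talwar [13] obtain error near $\sqrt d/\epsilon$ for $d$ counts over a polynomial-size public universe. With private features, our universe can have size $2^d$.

We borrow several ideas. Our first stage is a private regularity lemma in the spirit of [14, 18]. The hyperbolic sine link comes from [12]. Giving special treatment to individuals touched by many updates is related to [15]. The analysis uses a penalized maximizer, as in Ekeland's principle [8], and Maurey's sampling argument [17]. Maurey's argument also appears in [11], whose mechanism likewise samples a whole sequence of updates at once.

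## 3 Our Approach

A step of size $\eta$ on a cell improves a smooth loss by about $\eta\cdot|\text{bias}|-\eta^2\kappa$, where $\kappa$ is the curvature. If no step improves the loss by more than about $1/\epsilon$, the bias is at most about $\sqrt{\kappa/\epsilon}$. For squared loss, $\kappa$ is the size of the cell, which gives the rate of [10]. We will arrange for $\kappa$ to be $\tilde O(d/\epsilon)$ for fixed $B$, however large the cell is.

### 3.1 Private Local Optima

Let $\Sigma$ be a finite alphabet. Let $\Omega$ be the set of all words over $\Sigma$, or of all words up to a given length. Let $S$ be a bounded score on $\Omega$ with sensitivity $\Delta$. The procedure `LocalOpt` with *price* $\pi$ is the exponential mechanism with score $S(\omega)-\pi|\omega|$.

**Lemma 1.** *Suppose $\pi\ge(4\Delta/\epsilon)\ln(4|\Sigma|/\beta)$. Then `LocalOpt` is $\epsilon$-DP, and with probability at least $1-\beta$ its output satisfies*

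1. $S(\omega)\ge S(\emptyset)+\pi|\omega|/2-\pi$, *and*
2. $S(\omega a)\le S(\omega)+2\pi$ *for every letter $a$ with $\omega a\in\Omega$.*

*Proof.* Put $\lambda=\epsilon/(2\Delta)$, $\mu(\omega)=e^{\lambda(S(\omega)-\pi|\omega|)}$ and $Z=\sum_\omega\mu(\omega)$. Since $|\Sigma|e^{-\lambda\pi/2}\le\beta/4$, the sum is finite. Privacy is that of the exponential mechanism.

The words violating (1) have total weight at most
$$\mu(\emptyset)e^{-\lambda\pi}\sum_{t\ge0}\big(|\Sigma|e^{-\lambda\pi/2}\big)^t\le\beta Z/2.$$
If $\omega$ violates (2) with the letter $a$, then $\mu(\omega)\le e^{-\lambda\pi}\mu(\omega a)$. Distinct words have distinct extensions, so these words have total weight at most $e^{-\lambda\pi}Z\le\beta Z/2$. □

The next bound is essentially the one stated in [10]. The argument there allows only $O(1/\alpha)$ updates, which is too few when many disjoint groups are miscalibrated, so we include a proof.

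**Proposition 1.** *There is an $\epsilon$-DP algorithm that, with probability at least $1-\beta$, is $(\alpha,m)$-multicalibrated for $m=8\ln(8Bd/\beta)/(\alpha^2\epsilon)$.*

*Proof.* Start from $p_0$. Let the letter $(c,b,\pm)$ add $\pm\alpha$ to the current predictions in group $c$ and bucket $b$, clipping to $[0,1]$. Use the score $-\sum_i(y_i-p(x_i))^2$ and the price $\pi=(4/\epsilon)\ln(8Bd/\beta)$. A cell $U$ with absolute bias above $\alpha|U|$ gives a letter that gains more than $\alpha^2|U|$. By Lemma 1(2), $|U|<2\pi/\alpha^2$. □

### 3.2 Walks

Fix $\beta\in(0,1)$ and put $L=\lceil\ln(20nBd/\beta)\rceil\ge4$. Let $K=4^J$ be the least power of $4$ exceeding $Bd$, and let $\eta=1/\sqrt K$. Then $4\le K\le4Bd$ and $J\le L$, and $L$ is a multiple of $\eta$.

We use a loss whose curvature is the room a prediction has inside its bucket. For real $v$, define
$$\sigma(v)=\frac1n+\mathrm{dist}\big(v,\tfrac1B\mathbb Z\big),\qquad \Lambda(v)=\int_0^v\frac{dt}{\sigma(t)},\qquad \ell(v,y)=\int_y^v\frac{t-y}{\sigma(t)}\,dt .$$
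We have $\sigma\le1$, and $0\le\ell(v,y)\le\Lambda(1)\le2BL$ for $v,y\in[0,1]$. Let $v\oplus s$ be $\Lambda^{-1}(\Lambda(v)+s)$ clipped to $[0,1]$. Let $\mathrm{mid}(v,u)=\Lambda^{-1}\big((\Lambda(v)+\Lambda(u))/2\big)$.

**Lemma 2.** *For $u,v,y\in[0,1]$ and $|s|\le1$,*
$$\ell(v,y)-\ell(v\oplus s,y)\ge s(y-v)-s^2\sigma(v),\tag{1}$$
$$\ell(v,y)-\ell(u,y)+\frac{\sigma(u)}{100}\le2\big[\ell(v,y)-\ell(\mathrm{mid}(v,u),y)\big]+\frac{\sigma(v)}{10}.\tag{2}$$

*Proof.* Let $\varphi(t)=\ell(\Lambda^{-1}(t),y)$. Then $\varphi'=\Lambda^{-1}-y$ and $\varphi''=\sigma\circ\Lambda^{-1}$. Since $\sigma$ is 1-Lipschitz, so is $\ln\varphi''$. As $e^{|s|}-1-|s|\le s^2$, it follows that
$$\varphi(t+s)\le\varphi(t)+s\varphi'(t)+s^2\varphi''(t).\tag{3}$$
Clipping only lowers the loss, so (1) follows.

For (2), put $T=|\Lambda(u)-\Lambda(v)|$ and
$$G=\ell(v,y)+\ell(u,y)-2\ell(\mathrm{mid}(v,u),y)=\int_0^T\min\{t,T-t\}\,\varphi''(\Lambda(u)\pm t)\,dt,$$
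with the sign pointing toward $\Lambda(v)$. We must show $\sigma(u)/100\le G+\sigma(v)/10$. If $T\le2$, then $\sigma(u)\le e^2\sigma(v)$ and $G\ge0$. If $T>2$, then $G\ge\sigma(u)\int_0^1te^{-t}dt\ge\sigma(u)/4$. □

A *walk* $\tau$ is a word of at most $K$ steps $(c,b,s)$, where $c\in C$, $b\le B$ and $s=\pm1$. It acts on a pair $z=(x,v)\in X\times[0,1]$ by Algorithm 1. We write $\theta_\tau(z)$ and $u_\tau(z)$ for the results.

**Algorithm 1 — Walk**

```
walk(τ, x, v):
    θ := 0;  u := v
    for (c, b, s) in τ:
        if x ∈ c and u ∈ I_b:
            if |θ| < L:  θ := θ + sη
            else:        u := u ⊕ sη
    return (θ, u)
```

Always $|\theta_\tau|\le L$. We say that $z$ *escapes* if $|\theta_\tau(z)|=L$. Define
$$a_{c,b}(x,v)=\mathbf 1[x\in c,\ v\in I_b],\qquad f_\tau=\eta\sum_{(c,b,s)\in\tau}s\,a_{c,b}.$$
If $z$ does not escape, then $u_\tau(z)=v$ and $\theta_\tau(z)=f_\tau(z)$.

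The cap on $\theta$ keeps the sensitivity small. Its cost is that $\theta_\tau$ is not linear in the $a_{c,b}$. We next show that the large parts of the difference $\theta_\tau-f_\tau$ have short descriptions.

### 3.3 Test Functions

All families in this subsection consist of functions on $X\times[0,1]$ and are independent of the data. Write $\mathrm{clip}_t$ for clipping to $[-t,t]$, and put $\delta_j=2^jL$.

Let $\mathcal A=\{0\}\cup\{\pm a_{c,b}\}$. For $1\le j\le J$, let $\mathcal F_j$ contain the functions equal to $\sqrt K$ times an average of $K/4^j$ members of $\mathcal A$, with repetition allowed. Define
$$\mathcal E_0=\{f_\tau-\theta_\tau:\tau\text{ a walk}\},\qquad\mathcal E_j=\{f-\mathrm{clip}_{L+\delta_j}(f):f\in\mathcal F_j\}\quad(1\le j\le J).$$
For $0\le j<J$, a *piece of level $j$* is a function $\mathrm{clip}_{9\delta_j}(e'-e)$ with $e\in\mathcal E_j$ and $e'\in\mathcal E_{j+1}$. Since $2Bd+1\le e^L$, there are at most $\exp(2LK/4^j)$ pieces of level $j$.

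**Lemma 3.** *For any points $z_1,\dots,z_n$ and any walk $\tau$, there are pieces $\chi_j$ of level $j$, for $0\le j<J$, such that $\theta_\tau=f_\tau+\sum_j\chi_j$ at every $z_i$. Each $\chi_j$ vanishes at every $z_i$ that does not escape.*

*Proof.* After padding with zeros, $f_\tau$ is $\sqrt K$ times an average of $K$ members of $\mathcal A$. For $j\ge1$, form $f_j\in\mathcal F_j$ by sampling $K/4^j$ of these with replacement. Hoeffding's inequality gives
$$\Pr\big[|f_j(z_i)-f_\tau(z_i)|>\delta_j\big]\le2e^{-L^2/2}<1/n.$$
So we can fix $f_j$ within $\delta_j$ of $f_\tau$ at all $n$ points. Let $e_j\in\mathcal E_j$ correspond to $f_j$, and let $e_0=f_\tau-\theta_\tau$.

At each $z_i$ we have $|e_j-f_\tau|\le L+2\delta_j\le3\delta_j$, and hence $|e_{j+1}-e_j|\le9\delta_j$. Thus the piece $\chi_j=\mathrm{clip}_{9\delta_j}(e_{j+1}-e_j)$ is unclipped there. Also $e_J=0$, because $|f_J|\le\sqrt K\le\delta_J$. The sum of the pieces therefore telescopes to $-e_0=\theta_\tau-f_\tau$.

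If $z_i$ does not escape, then $e_0(z_i)=0$ and $|f_j(z_i)|\le L+\delta_j$. So every $e_j(z_i)$ is zero. □

Put $A=60L^2$. A *corrector* is a function
$$h=\sum_{c,b}w_{c,b}\,a_{c,b}+\sum_{(j,\chi)\in P}\frac{\chi}{A4^j}.$$
Here $\|w\|_1\le17LnK$, and $P$ is a list of pieces, each with its level, of weight $\mathrm{wt}(P)=\sum_{(j,\chi)\in P}4^{-j}\le2$.

A list has at most $K$ entries, and each contributes at most $1$ in absolute value. There are at most $(J+1)^Ke^{4LK}$ lists. For $\lambda\in[0,1]$, rounding $\lambda$ and the coordinates of $\lambda w$ to multiples of $1/(2nK)$ changes $\lambda h$ by at most $1/n$. So there is a family $\mathcal G$ of $[-1,1]$-valued functions with the following properties:

- $\ln|\mathcal G|=O(LK)$.
- For every corrector $h$ and $\lambda\in[0,1]$, some $g\in\mathcal G$ is uniformly within $1/n$ of $\mathrm{clip}_1(\lambda h)$.

Finally, a *rule* is a map of one of the forms
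$$\rho(x,v)=v\oplus g(x,v)\quad(g\in\mathcal G),\qquad\rho(x,v)=\mathrm{mid}\big(v,u_\tau(x,v)\big)\quad(\tau\text{ a walk}).$$
There are $e^{O(LK)}$ rules. Applying a rule to a predictor $p$ gives the predictor $x\mapsto\rho(x,p(x))$. For a word $\omega$ of rules, let $p_\omega$ be the result of applying them in order to $p_0$.

### 3.4 Three-Stage Post-processing

The first stage selects a predictor $p_1$. Given $p_1$, write
$$v_i=p_1(x_i),\qquad z_i=(x_i,v_i),\qquad r_i=y_i-v_i,\qquad\sigma_i=\sigma(v_i).$$
We identify a function with its vector of values at $z_1,\dots,z_n$. Products of vectors are coordinatewise, $\langle\cdot,\cdot\rangle$ is the usual inner product, and $\|\cdot\|$ is the maximum norm.

Let $\psi(\theta)=(\cosh\theta-1)/(4\sinh L)$. On $[-L,L]$,
$$0\le\psi\le\tfrac14,\qquad|\psi'|\le\tfrac14,\qquad\psi''\le\psi+\tfrac1n,\qquad\psi(\pm L)\ge\tfrac15 .$$
The function $\ln\psi''$ is 1-Lipschitz, so $\psi$ also satisfies (3).

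For a walk $\tau$, abbreviate $\theta_i=\theta_\tau(z_i)$ and $u_i=u_\tau(z_i)$, and let $F$ be the set of $i$ for which $z_i$ escapes. For $g\in\mathcal G$, define
$$S_g(\tau)=\sum_i\Big[\theta_i\big(r_i-\tfrac14\sigma_ig_i\big)-\sigma_i\psi(\theta_i)+\ell(v_i,y_i)-\ell(u_i,y_i)\Big],$$
$$\kappa(\tau)=\sum_{i\notin F}\sigma_i\psi''(\theta_i)+\sum_{i\in F}\sigma(u_i),\qquad V(g)=\max_\tau\Big[S_g(\tau)+\frac{\kappa(\tau)}{100}\Big].$$
The prediction associated with $g$ and $\tau$ at $z=(x,v)$ is
$$q(z)=\begin{cases}u_\tau(z)&\text{if }z\text{ escapes},\\ v+\sigma(v)\big(\tfrac14g(z)+\psi'(\theta_\tau(z))\big)&\text{otherwise.}\end{cases}$$
In the second case $|q(z)-v|\le\sigma(v)/2$. So in both cases, the bucket containing $u_\tau(z)$ contains a point within $1/n$ of $q(z)$. Let $\bar q(z)$ be such a point, chosen by a fixed convention.

Put $M=C_0BKL^2/\epsilon$ for a large absolute constant $C_0$, and put $W=1000L^4M$. Each of the three selections in Algorithm 2 uses privacy $\epsilon/3$, failure probability $\beta/3$ and sensitivity $\Delta=8BL$.

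**Algorithm 2 — Post-processing**

```
postprocess(C, p_0, D):
    ω := LocalOpt over words of rules,
         score −Σ_i ℓ(p_ω(x_i), y_i), price M/4
    p_1 := p_ω
    g := exponential mechanism over G, score −V(g)
    τ := LocalOpt over walks, score S_g, price 8W/K
    return p := (x ↦ q̄(x, p_1(x)))
```

The heart of the analysis is that the second stage has a good candidate.

**Lemma 4.** *Suppose that $M\le nK$, and that every rule $\rho$ satisfies*
$$\sum_i\big[\ell(v_i,y_i)-\ell(\rho(z_i),y_i)\big]\le M/2.\tag{4}$$
*Then some $g\in\mathcal G$ has $V(g)\le W-M$.*

*Proof.* **Step 1: no corrector correlates strongly with $r$.** Let $h$ be a corrector and put $t=\max\{16L,\|h\|\}$. Choose $g\in\mathcal G$ within $1/n$ of $h/t$ on the sample. By (1) and (4), $\langle g,r\rangle\le\sum_i\sigma_ig_i^2+M/2$. Replacing $g$ by $h/t$ costs at most $3\le M/2$. Multiplying by $t$ gives
$$\langle h,r\rangle\le\frac1{16L}\sum_i\sigma_ih_i^2+tM.\tag{5}$$

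**Step 2: a penalized maximizer.** Let $\Phi(h)=\ln\big(\frac1n\sum_i\cosh h_i\big)$. Then $\Phi(h)\ge\max\{0,\|h\|-L\}$ and $\|\nabla\Phi\|_1\le1$. The second derivative of $\Phi$ in a direction $\zeta$ is the variance of a variable bounded by $\|\zeta\|$. Hence
$$\Phi(h+\zeta)\le\Phi(h)+\langle\nabla\Phi(h),\zeta\rangle+\|\zeta\|^2/2.$$

By compactness, some corrector $h$, with parameters $(w,P)$, maximizes
$$\langle h,r\rangle-\frac1{16L}\sum_i\sigma_ih_i^2-16M\Phi(h)-\|w\|_1-16LM\,\mathrm{wt}(P).\tag{6}$$
The zero corrector has value $0$. So (5) gives
$$16M\Phi(h)+\|w\|_1+16LM\,\mathrm{wt}(P)\le M\max\{16L,\|h\|\}.$$
If $\|h\|>2L$, then $\Phi(h)>\max\{L,\|h\|/2\}$, which contradicts this inequality. Therefore
$$\|h\|\le2L,\qquad\|w\|_1\le16LM<17LnK,\qquad\mathrm{wt}(P)\le1 .$$
In particular, we may perturb $w$ slightly, or append any one piece to $P$, and still have a corrector.

**Step 3: optimality conditions.** Put $r'=r-\sigma h/(8L)-16M\nabla\Phi(h)$. Perturbing one coordinate of $w$ shows that $|\langle a_{c,b},r'\rangle|\le1$. Hence $\langle f_\tau,r'\rangle\le\sqrt K$ for every walk $\tau$.

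Fix a walk $\tau$ with escape set $F$, and write $\sigma(F)=\sum_{i\in F}\sigma_i$. Take the pieces $\chi_j$ from Lemma 3. Appending $\chi_j$ to $P$ adds $\zeta=\chi_j/(A4^j)$ to $h$ and cannot increase (6). Since $\zeta$ vanishes outside $F$ on the sample,
$$\langle\zeta,r'\rangle\le\|\zeta\|^2\Big(\frac{\sigma(F)}{16L}+8M\Big)+\frac{16LM}{4^j}.$$
Multiply by $A4^j$ and use $\|\chi_j\|^2/(A4^j)\le81/60$. This gives a bound that is the same at every level:
$$\langle\chi_j,r'\rangle\le\frac{\sigma(F)}{10L}+11M+960L^3M .$$
Summing over the $J\le L$ levels,
$$\langle\theta_\tau,r'\rangle\le\sqrt K+\sigma(F)/10+11LM+960L^4M.$$

Now choose $g\in\mathcal G$ within $1/n$ of $h/(2L)$ on the sample. This choice does not depend on $\tau$. The vector $r-\sigma g/4$ is within $16M+1$ of $r'$ in $\ell_1$ norm, and $\|\theta_\tau\|\le L$. As $\sqrt K\le M$ and $L\ge4$, we get
$$\langle\theta_\tau,\,r-\sigma g/4\rangle\le\sigma(F)/10+961L^4M.\tag{7}$$

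**Step 4: the other terms of $S_g(\tau)+\kappa(\tau)/100$.** An index $i\notin F$ has $u_i=v_i$. It contributes
$$-\sigma_i\psi(\theta_i)+\sigma_i\psi''(\theta_i)/100\le1/n.$$
An index $i\in F$ has $\psi(\theta_i)\ge1/5$. By (2), it contributes at most
$$2\big[\ell(v_i,y_i)-\ell(\mathrm{mid}(v_i,u_i),y_i)\big]-\sigma_i/10 .$$
The bracket is zero outside $F$, so by (4) the brackets sum to at most $M/2$. These terms therefore total at most $1+M-\sigma(F)/10$.

Adding (7) cancels $\sigma(F)$. Hence $V(g)\le961L^4M+M+1\le W-M$. □

**Theorem 1.** *Let $\epsilon\le1$. For every $C$ and $p_0$, Algorithm 2 is $\epsilon$-DP. On every dataset, with probability at least $1-\beta$,*
$$\mathrm{err}(p)=O\!\left(\frac{B^{3/2}\sqrt d}{\epsilon}\,\log^6\frac{nBd}{\beta}\right).$$

*Proof.* Given the earlier outputs, each score is, up to sign, a sum over records or a maximum of such sums. Every summand has absolute value at most $4BL$. So the sensitivity is at most $\Delta$, and privacy follows by composition.

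If $M>nK$, then $\mathrm{err}(p)\le n<M/K$ already gives the bound. So assume $M\le nK$. For large $C_0$, both prices meet the requirement of Lemma 1, and $(6\Delta/\epsilon)\ln(3|\mathcal G|/\beta)\le M$. With probability at least $1-\beta$ all three selections succeed, and we assume they do.

In the first stage, Lemma 1(2) gives (4). Lemma 4 then shows that the second stage returns $g$ with $V(g)\le W$.

In the third stage, write $\pi=8W/K$. Since $S_g(\emptyset)=0$, Lemma 1(1) gives
$$\frac{\pi|\tau|}2-\pi+\frac{\kappa(\tau)}{100}\le S_g(\tau)+\frac{\kappa(\tau)}{100}\le W .$$
Hence $|\tau|\le K/4+2<K$ and $\kappa(\tau)\le300W$.

We may therefore append any step $(c,b,s)$ to $\tau$. It acts on the indices $U=\{i:x_i\in c,\ u_i\in I_b\}$, which form exactly the corresponding cell of the output $p$. Apply (3) to $\psi$ for indices outside $F$, and apply (1) for indices in $F$. Together with Lemma 1(2), this gives
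$$s\eta\sum_{i\in U}\big(y_i-q(z_i)\big)-\eta^2\kappa(\tau)\le S_g\big(\tau\,(c,b,s)\big)-S_g(\tau)\le\frac{16W}K .$$
This holds for both signs $s$, so the sum has absolute value at most $316W/\sqrt K$. Replacing $q$ by $\bar q$ changes it by at most $1$. Finally, $W/\sqrt K=O(B\sqrt KL^6/\epsilon)$ and $K\le4Bd$. □

The accuracy of the original classifier can be preserved too. Suppose that labels are binary and $B$ is even, and add $\{p_0<1/2\}$ and $\{p_0\ge1/2\}$ to $C$. On the records with $p\ge1/2>p_0$, the number of additional mistakes is
$$\sum_i(1-2y_i)\le2\sum_i(p(x_i)-y_i)\le B\cdot\mathrm{err}(p).$$
The other side is symmetric. So thresholding $p$ at $1/2$ makes at most $2B\cdot\mathrm{err}(p)$ more mistakes on $D$ than thresholding $p_0$.

## 4 Lower Bounds

### 4.1 Group Size

We use the reconstruction argument of Dinur and Nissim [5], in the Hadamard form of Dwork and Yekhanin [7]. The additional difficulty is that the algorithm chooses its own cells and owes nothing to the small ones. Write
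$$m_*=\frac{\min\{\sqrt d,\,1/\alpha\}}{\alpha\epsilon}.$$

**Theorem 2.** *Let $d\ge2$, $\alpha\le1/60$, $\epsilon\le1$, $\delta\le\epsilon/30$ and $n\ge m_*$. There is a collection of at most $d$ groups with the following property. If an $(\epsilon,\delta)$-label-DP algorithm is $(\alpha,m)$-multicalibrated with probability at least $9/10$ on every dataset of size $n$, then $m=\Omega(m_*/B)$.*

*Proof.* Let $N$ be the largest power of two not exceeding $\min\{d/2,(60\alpha)^{-2}\}$. Put
$$s=\lfloor1/\epsilon\rfloor,\qquad t=\big\lfloor s/(60\alpha\sqrt N)\big\rfloor .$$
Then $t\ge s$, $Nt=\Theta(m_*)$ and $Nt\le n$.

Take an $N\times N$ Hadamard matrix whose first row is all ones. For each row, let $C$ contain the two subsets of $\{1,\dots,N\}$ on which the row is $+1$ and $-1$. Draw independent uniform bits $\xi_1,\dots,\xi_N$. Place $t$ records at each point $j$, of which $s$ have label $\xi_j$ and the rest have label $0$. Place all remaining records at a point outside every group.

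Suppose that $m\le Nt/(200B)$, and let $p$ be $(\alpha,m)$-multicalibrated. Put $e_j=s\xi_j-tp(j)$, and guess that $\xi_j=1$ exactly when $tp(j)>s/2$. A wrong guess implies $|e_j|\ge s/2$.

Let $n_b$ be the number of records at $1,\dots,N$ whose prediction lies in bucket $b$. Let $e^{(b)}$ be $e$ restricted to those points. Buckets with $n_b<2m$ contain at most $2Bm/t\le N/100$ points in total.

Now let $n_b\ge2m$. The cell of the whole set has size at least $m$. For each row $H$, so does the cell of at least one of its two subsets, say $c$. Since $H=\pm(2\cdot\mathbf 1_c-\mathbf 1)$, we get $|\langle H,e^{(b)}\rangle|\le3\alpha n_b$. By orthogonality, $\|e^{(b)}\|_2\le3\alpha n_b$. The number of wrong guesses in all such buckets is therefore at most $36\alpha^2(Nt)^2/s^2\le N/100$.

Allowing for failure, the expected fraction of wrong guesses is at most $0.12$. But flipping $\xi_j$ changes only $s\le1/\epsilon$ labels. By group privacy, each guess is wrong with probability at least $(1-e\delta/\epsilon)/(1+e)>0.24$. This is a contradiction. □

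**Corollary 1.** *Fix $B$. In the parameter range of Theorem 2, the least $m$ achievable with probability $9/10$ for all collections of $d$ groups is $m_*$, up to a factor $O(\log^6(nd))$. This holds for pure or approximate privacy, of whole records or of labels.*

*Proof.* Use the better of Theorem 1 and Proposition 1, and compare with Theorem 2. □

### 4.2 Predictor Length

The first stage of Algorithm 2 may output a very long word. Long outputs cannot be avoided at this accuracy. If a cluster of identical records is predicted badly, the other records must cancel its bias, and the cancellation reveals the cluster's features.

The proof is a packing argument in the style of [13]. Pure privacy is known to restrict the form and length of hypotheses in PAC learning [2, 3]. Feldman [9] shows that *accuracy* can force the memorization of labels. Here the cause is *privacy*.

**Theorem 3.** *Let $d\ge11$ and $X=\{0,1\}^d$, and let $C$ consist of the $d$ sets $\{x:x_k=1\}$. Let $s$ be an integer with $1\le s\le\min\{n,d/(4\epsilon)\}$. Suppose that an $\epsilon$-DP algorithm achieves $\mathrm{err}(p)\le s/(5B)$ with probability at least $9/10$ on every dataset of size $n$. Then:*

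1. *For every fixed binary encoding of predictors, there is a dataset on which the output is longer than $\lfloor n/s\rfloor/3-3$ bits with probability at least $1/2$.*
2. *$n<2^{d+2}s$.*

*Proof.* Put $N=\lfloor n/s\rfloor$. Draw $N$ independent uniform pairs $(x^j,\xi_j)\in\{0,1\}^d\times\{0,1\}$, and include a cluster of $s$ copies of each. Pad with copies of $(\mathbf 0,0)$, which belongs to no group.

Put $e_j=\xi_j-p(x^j)$, and say that cluster $j$ is *missed* if $|e_j|\ge1/2$. When the algorithm succeeds, summing over buckets gives $\|\sum_je_jx^j\|_\infty\le1/5$. If cluster $j$ is also missed, then for every coordinate $k$,
$$x^j_k=1\iff\Big|\sum_{l\ne j}e_l\,x^l_k\Big|>\frac14 .$$
The right side defines a guess for $x^j$ from $p$ and the other clusters.

If cluster $j$ is replaced by padding, this guess is independent of $x^j$ and is correct with probability $2^{-d}$. By group privacy, on the actual dataset it is correct with probability at most $e^{s\epsilon}2^{-d}\le1/100$. By Markov's inequality, the algorithm succeeds while missing more than $N/10$ clusters with probability at most $1/10$. So with probability at least $4/5$, at most $N/10$ clusters are missed.

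On the other hand, a fixed predictor misses each cluster independently with probability at least $1/2$. By Hoeffding's inequality, it misses at most $N/10$ of them with probability at most $e^{-0.32N}$.

At most $2^{N/3-2}$ predictors have length at most $N/3-3$. The output is one of them with probability at most $1/5+2^{N/3-2}e^{-0.32N}<1/2$. Averaging over datasets gives (1).

Rounding $p$ to a Boolean function creates no new misses, and there are $2^{2^d}$ Boolean functions. Thus $4/5\le2^{2^d}e^{-0.32N}$, which gives $N<2^{d+2}$ and proves (2). □

Part (2) shows that Theorem 1 needs some dependence on $n$. For $B=\epsilon=1$ and $n=d2^d$, the bias must be $\Omega(d)=\Omega(\sqrt{d\log n})$.

To see that privacy is responsible for part (1), take $B=1$. Let $\Psi$ be the antiderivative of clipping to $[0,1]$, with $\Psi(0)=0$, and minimize
$$\sum_i\big[\Psi(\langle w,x_i\rangle)-y_i\langle w,x_i\rangle\big]+\|w\|_1 .$$
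Each bracket is at least $-1/2$, so the minimizer has $\|w\|_1\le n/2$. By optimality, $p(x)=\Psi'(\langle w,x\rangle)$ has $\mathrm{err}(p)\le1$. Rounding $w$ to multiples of $1/(nd)$ gives a non-private predictor with bias at most $2$ and length $O(d\log(nd))$.

## 5 Conclusion

For a fixed number of buckets and in the range of Theorem 2, private multicalibration on a dataset has optimal group size $\min\{\sqrt{|C|},1/\alpha\}/(\alpha\epsilon)$, up to logarithmic factors. Protecting features as well as labels, with pure privacy, costs only logarithmic factors in this worst-case size. At the improved rate, it can also force very long predictors.

Two gaps remain. Our upper and lower bounds do not match in their dependence on $B$ or in their logarithms. Algorithm 2 also samples from exponentially large families, and we do not know whether its guarantee can be achieved in polynomial time.

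## References

[1] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. In *ICML*, 2023.

[2] A. Beimel, H. Brenner, S. P. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 94, 2014.

[3] M. Bun. A computational separation between private learning and online learning. In *NeurIPS*, 2020.

[4] N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[5] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[6] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[7] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

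[8] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.

[9] V. Feldman. Does learning require memorization? A short tale about a long tail. In *STOC*, 2020.

[10] L. Fishman, V. Mugunthan, and G. Tanzer. Privacy-preserving post-processing for multicalibration. Manuscript.

[11] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[12] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *ALT*, 2020.

[13] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[14] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Calibration for the (computationally-identifiable) masses. arXiv:1711.08513, 2017.

[15] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

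[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[18] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[19] L. Zhang, D. Hsu, and S. Balakrishnan. ShakyPrepend: A multi-group learner with improved sample complexity. arXiv:2603.07319, 2026.

[20] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
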